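# The Optimal Robustness of Marginal-Consistent Integration in Neural Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Probabilistic Circuit (NPC) predicts one of $M$ classes by integrating $K$ attribute distributions with a probabilistic circuit. For attacks that change each attribute probability by a factor of at most $e^{\epsilon}$, Chen and Zhao bound the change in the prediction of their robust variant, RNPC, by $e^{K\epsilon}-1$ in total variation. In this paper, we determine how far such a guarantee can be improved by *marginal-consistent* rules, which average the circuit over a joint distribution having exactly the predicted attribute marginals. We prove that every circuit admits such a rule with perturbation at most $(1+\sqrt{2\pi\ln M})\,\epsilon$, whatever the number and sizes of the attributes. Moreover, the optimal perturbation, in the worst case over circuits, is $\Theta(\min\{1,\epsilon\sqrt{\min\{K,\log M\}}\})$. The joint distribution must depend on the circuit: otherwise, two classes already force order $\min\{1,\epsilon\sqrt K\}$. The general rule comes from a minimax argument, and we give no efficient algorithm for it. For two classes, an explicit rule attains the exact worst-case optimum $\tanh(\epsilon/2)$.

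## 1 Introduction

Concept bottleneck models [3] explain their predictions through human-readable attributes. In an NPC [1], a neural network outputs one distribution per attribute, and a probabilistic circuit supplies the class distribution for each combination of attribute values. The prediction averages the circuit over the product of the attribute distributions. An attack on the network therefore reaches the prediction through this integration step.

Chen and Zhao [2] proposed to gain robustness by changing only the integration. For an attribute recognition model satisfying $\epsilon$-Differential Privacy (DP), their class-wise integration has perturbation at most $e^{K\epsilon}-1$. The composition theorem of DP [4] gives a smaller bound, $\epsilon\sqrt K/2$, for the original NPC. Both bounds become vacuous as attributes are added.

In this paper, we ask whether the dependence on $K$ is necessary. Some requirement on the rule is needed, since a constant prediction is perfectly robust. We keep the property that makes an NPC interpretable: the prediction is an average of the circuit's outputs, under weights that reproduce the displayed attribute probabilities. We drop only the independence of the weights. It turns out that $K$ can then be replaced by $\log M$, and that no further improvement is possible in general.

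| Rule | Bound on the perturbation | Source |
|---|---|---|
| NPC | $\le\frac12\prod_k\lvert\mathcal A_k\rvert\,(e^{K\epsilon}-1)$ | [2, Theorem 4.7] |
| RNPC | $\le e^{K\epsilon}-1$ | [2, Theorem 4.7] |
| NPC | $\le\sqrt K\tanh(\epsilon/2)$ | follows from [4] |
| Best consistent rule, every circuit | $\le(1+\sqrt{2\pi\ln M})\,\epsilon$ | Theorem 4.5 |
| Every consistent rule, worst circuit | $\ge\frac1{200}\min\{1,\epsilon\sqrt{\min\{K,\lfloor\log_2M\rfloor\}}\}$ | Corollary 4.6 |

We make three contributions. **1)** We prove that every circuit has a marginal-consistent rule whose guarantee is independent of the attribute space. The proof introduces *path-wise integration*, which hides the attribute probabilities in a random walk and still samples every attribute exactly. **2)** We prove lower bounds showing that: a) the rate is optimal in the worst case; b) on a task with repeated attributes, it also binds rules that are only roughly accurate, including RNPC; c) weights chosen without seeing the circuit cannot improve the order $\epsilon\sqrt K$. **3)** We solve the two-class case exactly, and show that consistent rules applied to a decoded circuit retain RNPC's tolerance to a few arbitrarily corrupted attributes.

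## 2 Preliminaries

### 2.1 Neural probabilistic circuits

The attributes take values in finite sets $\mathcal A_1,\dots,\mathcal A_K$. Elements of $\Omega:=\prod_k\mathcal A_k$ are called *nodes*. The attribute recognition model outputs a *report* $p=(p_1,\dots,p_K)$, where $p_k$ is a distribution on $\mathcal A_k$. The circuit enters only through $g(y\mid a):=\mathbb P_w(Y=y\mid A_{1:K}=a)$, so we call any such conditional distribution on $M$ classes a *circuit*.

**Definition 2.1.** An *integration rule* is a map $F$ from reports to class distributions. A *weighting* $J$ assigns to each report $p$ a distribution $J_p$ on $\Omega$ with marginals $p_1,\dots,p_K$. The rule $F$ is *marginal-consistent* for $g$, or simply *consistent*, if some weighting satisfies
$$F(p)=\sum_{a\in\Omega}J_p(a)\,g(\cdot\mid a)\qquad\text{for all }p.$$

NPC is the consistent rule with $J_p=\bigotimes_kp_k$. In general, the consistent predictions are the class posteriors compatible with $p$ and $g$ when the attributes are sufficient [2, Assumption 3.1] but need not be conditionally independent [2, Assumption 3.2].

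RNPC uses sets $V_y$ of high-probability nodes for each class. Let $d_{\min}$ be the least Hamming distance between different sets, let $r=\lfloor(d_{\min}-1)/2\rfloor$, and let $\mathcal N(y,r)$ be the set of nodes within distance $r$ of $V_y$. Its prediction is proportional to
$$\sum_y\Big(\bigotimes_kp_k\Big)(\mathcal N(y,r))\sum_{a\in V_y}g(\cdot\mid a).$$

### 2.2 Threat model

**Definition 2.2.** For $\epsilon>0$, two reports are *$\epsilon$-adjacent* if $e^{-\epsilon}p_k\le p'_k\le e^{\epsilon}p_k$ entrywise for all $k$. The *perturbation* of a rule is
$$\Delta_F(\epsilon):=\sup\{d_{\rm TV}(F(p),F(p')):p,p'\text{ are }\epsilon\text{-adjacent}\}.$$

In [2, Theorem 4.7], the report is the expected output of a model that is $\epsilon$-DP over the attack ball, and robustness is measured by $\mathbb E_X\max_{\tilde X}d_{\rm TV}(F(p(X)),F(p(\tilde X)))$. The next lemma collects consequences of known facts [4, 5]. Throughout, $\tau:=\tanh(\epsilon/2)$, and all proofs are in Appendix A.

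**Lemma 2.3 (Baseline).** *The supremum of this measure over $\epsilon$-DP models and input distributions equals $\Delta_F(\epsilon)$. For NPC, $\Delta_F(\epsilon)\le\tau\sqrt K$.*

## 3 Understanding the limits of integration

One suggestion in [2, Appendix B] is to repeat attributes so that $d_{\min}$ grows. Our hard example allows this.

In the *block task*, $K=nd$ attributes with values $\pm1$ form $n$ blocks of odd size $d$. The classes are $y\in\{\pm1\}^n$, and the circuit outputs the majority of each block. The only node of $V_y$ has block $i$ constantly equal to $y_i$, so $d_{\min}=d$. Put $R:=\ln9$. For $t\in[-R,R]^n$, let $p^t$ be the report in which each attribute of block $i$ equals $+1$ with probability $1/(1+e^{-t_i})$.

**Assumption 3.1 (Faithfulness).** For some $\beta\in(0,1]$, whenever $|t_i|=R$, the distribution $F(p^t)$ gives probability at least $(1+\beta)/2$ to $\{y:y_i=\operatorname{sign}t_i\}$.

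In words, if a whole block favors one value with 90% confidence, the prediction leans toward that value.

**Theorem 3.2 (Lower bound).** *On the block task, every rule satisfying Assumption 3.1 has*
$$\Delta_F(\epsilon)\ge\frac{\beta^2}{110}\min\{1,\epsilon\sqrt n\}.$$
*Every consistent rule satisfies the assumption with $\beta=0.6$, and with $\beta=0.8$ if $d=1$. RNPC satisfies it with $\beta=0.8$.*

Here $n=\log_2M$, and the bound does not decrease with $d_{\min}$. The next result shows that a weighting fixed in advance cannot benefit from a small number of classes.

**Proposition 3.3 (Weightings that ignore the circuit).** *Consider $K$ binary attributes. Let $W(J,\epsilon)$ be the largest perturbation that a weighting $J$ incurs over all two-class circuits. Then $W(J,\epsilon)\ge\frac1{200}\min\{1,\epsilon\sqrt K\}$. Moreover, for fixed $K$ and $\epsilon\to0$,*
$$\inf_JW(J,\epsilon)=\big(\tfrac12m_K+o(1)\big)\epsilon,\qquad m_K:=\mathbb E|e_1+\dots+e_K|,$$
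*where the $e_k$ are independent uniform signs. The product weighting attains this first-order value.*

Thus NPC is optimal to first order among such weightings, including the constant.

## 4 Improving robustness to the optimal rate

### 4.1 Notation and definitions

**Definition 4.1.** If $p_k$ and $p'_k$ have the same support for every $k$, let
$$\rho(p,p'):=\frac12\max_k\ \max_{a,b\in\operatorname{supp}p_k}\ \ln\frac{p_k(a)\,p'_k(b)}{p'_k(a)\,p_k(b)}.$$
Otherwise, let $\rho(p,p'):=\infty$.

This is half the largest Hilbert projective distance between corresponding vectors. We have $\rho\le\epsilon$ for $\epsilon$-adjacent reports, and also for softmax outputs whose logits each move by at most $\epsilon$.

**Definition 4.2.** The *capacity* of a circuit is $\mathsf C(g):=\min_\nu\max_a\mathrm{KL}(g(\cdot\mid a)\,\|\,\nu)$, where $\nu$ ranges over class distributions.

This is the Shannon capacity of $g$. The uniform $\nu$ shows that $\mathsf C(g)\le\ln M$.

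### 4.2 Path-wise integration

We first defend against a known random attack. A *$\delta$-attack* is a finitely supported, symmetric distribution $\mu$ on pairs of reports with $\rho\le\delta$, where $\delta>0$. Let $\bar\mu$ be its marginal. Then $Q(z,z'):=\mu(z,z')/\bar\mu(z)$ is a reversible Markov chain on the support of $\bar\mu$. A *path of length $n$* is a sequence $\gamma=(z^1,\dots,z^n)$ with all $Q(z^j,z^{j+1})>0$.

**Intuition.** We place the true report at a random position in a walk of length about $\delta^{-2}$, forget the position, and sample the attributes from the path alone. A class carrying little information about this path can barely distinguish neighboring reports. The difficulty is to keep the marginals exact. A walk of $n$ steps may drift by order $n\delta$, so averaging the reports along it gives a large bias. However, the drift is known from $Q$. Subtracting it gives an estimate whose error, seen from *any* position, is a martingale up to a term of order $\delta$.

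**Estimation.** Fix an attribute $k$. The support of $z_k$ is constant on each communicating class of $Q$. On that support, let $h(z):=\ln z_k$ entrywise, and write $Qh(z):=\sum_{z'}Q(z,z')h(z')$. Define
$$\kappa(\gamma):=\frac12\Big(Qh(z^1)+Qh(z^n)-\sum_{j=1}^n(Qh-h)(z^j)\Big),\qquad q_k(\gamma):=\operatorname{softmax}\kappa(\gamma),\tag{1}$$
with $q_k(\gamma)$ equal to zero off the support.

**Inference.** The *doubling* $\gamma^+$ of a path of length $n$ is obtained by choosing its left or right side with a fair coin and extending it there by $n$ steps of $Q$. Given a report $z$ in the support of $\bar\mu$, let $\Gamma_0:=(z)$ and $\Gamma_{l+1}:=\Gamma_l^+$. For $l\ge0$ and $\gamma$ of length $2^l$, put
$$s_l:=e^{-\delta-(2^l-1)\delta^2/2},\qquad u_k(z):=\frac{z_k-s_0\,q_k((z))}{1-s_0},\qquad v_k(\gamma):=\frac{s_l\,q_k(\gamma)-s_{l+1}\,\mathbb E\,q_k(\gamma^+)}{s_l-s_{l+1}}.$$
Path-wise integration averages the circuit over
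$$J_z:=(1-s_0)\bigotimes_ku_k(z)+\sum_{l\ge0}(s_l-s_{l+1})\,\mathbb E\Big[\bigotimes_kv_k(\Gamma_l)\Big].\tag{2}$$
All attributes share the level $l$ and the path $\Gamma_l$, which makes them dependent.

**Lemma 4.3 (Exact marginals).** *Each $u_k(z)$ and $v_k(\gamma)$ is a probability vector, and $J_z$ has marginals $z_1,\dots,z_K$.*

### 4.3 Theoretical analysis

#### 4.3.1 Adversarial robustness

Write $L:=1+\sqrt{2\pi\,\mathsf C(g)}$.

**Lemma 4.4 (Robustness to a known attack).** *For every $\delta$-attack $\mu$, the predictions $F(z)=\sum_aJ_z(a)g(\cdot\mid a)$ given by (2) satisfy*
$$\mathbb E_{(z,z')\sim\mu}\,d_{\rm TV}(F(z),F(z'))\le(L+4\sqrt\delta)\,\delta.$$

The minimax theorem removes the need to know $\mu$ and gives our main result.

**Theorem 4.5 (Robustness independent of the attribute space).** *Every circuit $g$ has a consistent rule $F$ such that, for all reports $p,p'$,*
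$$d_{\rm TV}(F(p),F(p'))\le\Big(1+\sqrt{2\pi\,\mathsf C(g)}\Big)\rho(p,p').$$
*In particular, $\Delta_F(\epsilon)\le(1+\sqrt{2\pi\ln M})\,\epsilon$ for all $\epsilon>0$.*

A single rule serves all attack budgets. The theorem needs no separation between classes and no lower bound on the attribute probabilities.

#### 4.3.2 Comparison with the lower bound

Let $\Delta^*(K,M,\epsilon):=\sup_g\inf_F\Delta_F(\epsilon)$. Here $g$ ranges over circuits with $K$ finite-valued attributes and at most $M$ classes, and $F$ ranges over the rules consistent for $g$.

**Corollary 4.6 (Optimal rate).** *Let $K\ge1$, $M\ge2$, $\epsilon>0$ and $n=\min\{K,\lfloor\log_2M\rfloor\}$. Then*
$$\tfrac1{200}\min\{1,\epsilon\sqrt n\}\le\Delta^*(K,M,\epsilon)\le\min\{1,4\epsilon\sqrt n\}.$$

The robustness bounds of [2] do not involve the circuit. In contrast, once $K\ge\log_2M$, the best attainable guarantee is governed by the number of the circuit's outputs.

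For two classes, the optimum is exact. Let $U_y(p)$ be the largest probability of class $y$ among the consistent predictions at $p$. This is the classical linear program of Hailperin [6].

**Proposition 4.7 (Two classes).** *For classes $\{0,1\}$, the rule $F_y(p):=U_y(p)/(U_0(p)+U_1(p))$ is consistent and has $\Delta_F(\epsilon)\le\tau$. Moreover, $\Delta^*(K,2,\epsilon)=\tau$ for every $K\ge1$.*

#### 4.3.3 Benign task performance and corrupted attributes

**Proposition 4.8 (Accuracy of consistent rules).** *Let $F$ be consistent for $g$, and suppose $g$ is constant on the Hamming ball of integer radius $r\ge0$ around a node $a^*$. For every set $I$ of at most $r$ attributes,*
$$d_{\rm TV}\big(F(p),g(\cdot\mid a^*)\big)\le\frac1{r-|I|+1}\sum_{k\notin I}\big(1-p_k(a^*_k)\big).$$

The case $r=0$ applies to every circuit. If an input determines its true attributes $a^*$, the prediction error is thus at most the sum of the attribute errors plus the circuit's error at $a^*$.

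For larger $r$, *decode* the circuit: on each of the disjoint sets $\mathcal N(y,r)$, replace it by its average over $V_y$. The decoded circuit is constant on the ball of radius $r$ around every node of every $V_y$. Its rule from Theorem 4.5 therefore also tolerates $r$ arbitrarily corrupted attributes, provided the others are accurately recognized.

## 5 An example

Take the block task with one block, so that $K$ is odd and the circuit is the majority function. The two neighborhoods partition $\Omega$, and RNPC coincides with NPC.

The report in which every attribute has mean $\tau$ is $\epsilon$-adjacent to the report in which every attribute has mean $-\tau$. By Hoeffding's inequality, both models have perturbation at least $1-2e^{-K\tau^2/2}$. For $K=1001$ and $\epsilon=0.2$, this exceeds $0.98$. The rule of Proposition 4.7 has perturbation below $0.1$. It is still exactly correct whenever a majority of the attributes are recognized with certainty, since every joint distribution with those marginals then has the correct majority.

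## 6 Related work

**Robustness of concept bottleneck models.** The closest work is [2], from which we take the model, the metric and the idea of changing only the integration. Later NPC variants address interventions [7] and inference cost [8]. Other studies train robust concept predictors [9], certify concept models by randomized smoothing [10], or examine how independence affects learning [11]. We are not aware of an earlier bound like Theorem 4.5 under exact marginal constraints.

**Lower bounds for stable algorithms.** Theorem 3.2 adapts the fingerprinting method [12]. Related obstructions are known for replicable estimation [13, 14]. The number $m_K$ in Proposition 3.3 is Grünbaum's projection constant of $\ell_1^K$ [15], and the symmetrization in its proof is standard in that setting.

**Markov chains and Lipschitz maps.** Reducing a Lipschitz existence problem to reversible chains follows Ball [16]. His extension theorem needs a domain of Markov type 2, as does its use with the recently established metric Markov cotype of $\ell_1$ [17]. For binary attributes, our domain contains $\ell_\infty^K$, whose Markov type 2 constant grows with $K$. General Lipschitz selectors of convex sets lose a power of the target dimension [18].

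The cancellations in (1) and in Lemma 4.4 are forms of the forward–backward martingale decomposition of Lyons and Zheng [19], used for discrete chains in [20, 21]. The telescoping in (2) resembles Bernoulli factory constructions [22], and the information bound in Lemma 4.4 is the argument of Russo and Zou [23]. Our contribution is to combine these tools into an exact sampler that does not know its position on the path, and to derive Theorem 4.5 from it.

## 7 Discussion

**Computation.** Path-wise integration is explicit for a given attack, but the rule of Theorem 4.5 is obtained by minimax and compactness. The two-class rule solves linear programs with $|\Omega|$ variables. Whether tractable circuits admit efficient rules with the optimal rate remains open.

**The price of robustness.** If the true attributes are uncertain and independent, a robust rule may have to depart from the true posterior. In Section 5, the posterior under independence itself jumps between adjacent reports, so no stable rule can match it at both. Also, a perturbation bound certifies the top class only when its lead exceeds $2\Delta_F(\epsilon)$. We make no claim about empirical adversarial accuracy.

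**Access to the recognition model.** Our rules see only the report, as do NPC and RNPC. If one $\epsilon$-DP mechanism produces all attributes and its individual noisy outputs are available, averaging the final prediction over the noise is already stable by post-processing. That argument does not apply to separately private networks, or to deterministic networks with certified logits. Theorem 4.5 covers both.

## 8 Conclusions

We determined the worst-case robustness of marginal-consistent integration up to universal constants, and exactly for two classes. The rate $\epsilon\sqrt K$ is unavoidable for weights that ignore the circuit. Weights adapted to the circuit achieve $\epsilon\sqrt{\log M}$ without changing any attribute probability.

## A Proofs of the theoretical results

We use three standard facts.

- **Hoeffding's lemma.** A centered random variable $X$ confined to an interval of length $c$ has $\mathbb Ee^X\le e^{c^2/8}$.
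- **The Gibbs variational inequality.** For distributions $\nu',\nu$ on a finite set, $\sum_y\nu'(y)f(y)\le\mathrm{KL}(\nu'\|\nu)+\ln\sum_y\nu(y)e^{f(y)}$.
- **The minimax theorem.** For a continuous convex–concave function on a product of two compact convex subsets of Euclidean spaces, the minimum and maximum may be exchanged.

### A.1 The baseline

**Proof of Lemma 2.3.** The outputs of the model lie in $[0,1]$. Integrating the DP inequality over their level sets shows that the clean and attacked reports are $\epsilon$-adjacent. Hence the measure is at most $\Delta_F(\epsilon)$.

Conversely, let $p,p'$ be $\epsilon$-adjacent and put $\alpha:=(1+\tau)/2=e^\epsilon/(1+e^\epsilon)$. By adjacency,
$$b:=\frac{\alpha p-(1-\alpha)p'}{\tau},\qquad c:=\frac{\alpha p'-(1-\alpha)p}{\tau}$$
are reports. They satisfy $p=\alpha b+(1-\alpha)c$ and $p'=(1-\alpha)b+\alpha c$. Let the model output $b$ and $c$ with probabilities $\alpha$ and $1-\alpha$ at one input $x$, and with these probabilities exchanged at every other input. This model is $\epsilon$-DP. For $X\equiv x$, the measure equals $d_{\rm TV}(F(p),F(p'))$.

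Finally, $\bigotimes_kp_k$ and $\bigotimes_kp'_k$ are the images of $\mathrm{Ber}(\alpha)^{\otimes K}$ and $\mathrm{Ber}(1-\alpha)^{\otimes K}$ under one channel, which samples attribute $k$ from $b_k$ or $c_k$ according to bit $k$. The Bernoulli products have Bhattacharyya coefficient $(1-\tau^2)^{K/2}$. Therefore
$$d_{\rm TV}\Big(\bigotimes_kp_k,\bigotimes_kp'_k\Big)\le d_{\rm TV}\big(\mathrm{Ber}(\alpha)^{\otimes K},\mathrm{Ber}(1-\alpha)^{\otimes K}\big)\le\sqrt{1-(1-\tau^2)^K}\le\tau\sqrt K.\tag{3}$$
Applying $g$ cannot increase this distance. ∎

### A.2 Lower bounds

**Proof of Theorem 3.2.** **Firstly,** we find two nearby reports with different predictions. Let $m:=\lceil\sqrt n\rceil+1$, so that $m\ge2$ and $\sqrt n\le m\le3\sqrt n$. Let $G$ consist of $m$ equally spaced points from $-R$ to $R$. Their spacing $\eta$ is at most $2R/\sqrt n$.

Draw $T$ uniformly from $G^n$. Obtain $T'$ by moving each coordinate independently one step left or right with equal probability, staying put if the step would leave $G$. The pair $(T,T')$ is exchangeable. Put $\xi:=(T'-T)/\eta$. Then $b_i:=\mathbb E[\xi_i\mid T]$ equals $\mp\frac12$ when $T_i=\pm R$, and is zero otherwise.

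Given $(T,T')$, let $(Y,Y')$ be a maximal coupling of $F(p^T)$ and $F(p^{T'})$. Then $Y$ is independent of $\xi$ given $T$. By Assumption 3.1,
$$\mathbb E[\xi_iY_i]=\mathbb E[b_iY_i]\le-\beta/m.$$
By exchangeability, $(-\xi,Y')$ has the same law as $(\xi,Y)$. Hence $\mathbb E\langle\xi,Y'-Y\rangle\ge2\beta n/m$.

Let $B\sim\mathrm{Bin}(n,2/m)$ count the coordinates with $|T_i|=R$. Given $(T,Y)$, the variable $\langle\xi,Y\rangle$ has variance at most $n$ and mean at most $B/2$ in absolute value. Thus
$$\mathbb E\langle\xi,Y'\rangle^2=\mathbb E\langle\xi,Y\rangle^2\le n+\frac14\Big(\frac{2n}m+\frac{4n^2}{m^2}\Big)\le\frac{9n}4.$$
Since $\langle\xi,Y'-Y\rangle$ vanishes when $Y=Y'$, Cauchy–Schwarz gives $2\beta n/m\le3\sqrt{n\,\mathbb P(Y\ne Y')}$. So $\mathbb P(Y\ne Y')\ge4\beta^2/81$. Consequently, some $t,t'$ with $\|t-t'\|_\infty\le2R/\sqrt n$ have $d_{\rm TV}(F(p^t),F(p^{t'}))\ge4\beta^2/81$.

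**Secondly,** divide the segment from $t$ to $t'$ into
$$N:=\Big\lceil\frac{2R}{\epsilon\sqrt n}\Big\rceil\le\frac{2R+1}{\min\{1,\epsilon\sqrt n\}}$$
equal steps. The functions $x\mapsto\ln(1+e^{\pm x})$ are 1-Lipschitz, so consecutive reports are $\epsilon$-adjacent. The triangle inequality gives $N\Delta_F(\epsilon)\ge4\beta^2/81$. The bound follows since $81(2R+1)/4<110$.

**Finally,** we verify the assumption. By symmetry, let $t_i=R$. Under any weighting, block $i$ has $d/10$ negative entries in expectation. By Markov's inequality, its majority is negative with probability at most $0.2$. For $d=1$, this probability is $0.1$.

For RNPC, take $y$ with $y_i=+1$. A node of $\mathcal N(y,r)$ has $j\le r$ negative entries in block $i$. Negating that block divides its product probability by $9^{d-2j}\ge9$. It also maps $\mathcal N(y,r)$ bijectively onto the neighborhood of the class obtained by negating $y_i$. Hence RNPC gives $\{y_i=+1\}$ probability at least $0.9$. ∎

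**Proof of Proposition 3.3.** Take $\Omega=\{\pm1\}^K$. A two-class circuit is an arbitrary function $\Omega\to[0,1]$. Hence $W:=W(J,\epsilon)$ is the supremum of $d_{\rm TV}(J_p,J_{p'})$ over adjacent reports. The first claim is Theorem 3.2 with $d=1$, $n=K$ and $\beta=0.8$.

For the product weighting, the first inequality in (3) gives
$$W\le\tfrac12\,\mathbb E\Big|\prod_k(1+\tau e_k)-\prod_k(1-\tau e_k)\Big|=\tau m_K+O(\tau^3).$$

For the matching lower bound, fix $\sigma\in(0,1)$ and a smooth probability density $\omega$ supported in $[-\sigma/2,\sigma/2]^K$. All error terms below are uniform in $J$. Put $\eta:=(1-\sigma)\epsilon$, and assume $\eta\le\sigma/2$. For $x\in\eta\mathbb Z^K\cap[-\sigma,\sigma]^K$, write $J_x$ for the weights at the report with attribute means $x$. Points of this grid at $\ell_\infty$ distance $\eta$ give adjacent reports, because $1+\eta/(1-\sigma)\le e^\epsilon$.

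Define $w_a:=-\eta^K\sum_x\nabla\omega(x)J_x(a)$. For $e\in\{\pm1\}^K$, shifting the sum and applying Taylor's theorem gives
$$\eta^K\sum_x\omega(x)\big(J_{x+\eta e}(a)-J_x(a)\big)=\eta\langle w_a,e\rangle+O(\eta^2).$$
Summing absolute values over $a$ yields
$$\eta\sum_a|\langle w_a,e\rangle|\le(2+o(1))W+O(\eta^2).\tag{4}$$
The marginal constraints say that $\sum_aJ_x(a)\,a=x$. Therefore
$$\sum_a\|w_a\|_1\ge\sum_a\langle w_a,a\rangle=-\eta^K\sum_x\langle\nabla\omega(x),x\rangle=K+o(1),$$
by convergence of Riemann sums and integration by parts.

The function $w\mapsto\mathbb E|\langle w,e\rangle|$ is convex and invariant under signed permutations. Taking absolute values of the coordinates and averaging over permutations shows that it is at least $m_K\|w\|_1/K$. Averaging (4) over $e$ now gives $W\ge(\frac12(1-\sigma)m_K-o(1))\epsilon$. Let $\sigma\to0$. ∎

### A.3 Path-wise integration

**Proof of Lemma 4.3.** Fix $k$ and write $q=q_k$. Let $\operatorname{osc}$ denote the largest entry of a vector minus its smallest. Whenever $Q(z,z')>0$, the definition of $\rho$ gives
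$$\operatorname{osc}(h(z')-h(z))\le2\delta.\tag{5}$$

**Firstly,** consider a path of length one. By (1), $\kappa((z))=h(z)+\frac12(Qh-h)(z)$. By (5), the second term has oscillation at most $\delta$. Hence $q((z))\le e^\delta z_k$ entrywise, and $u_k(z)\ge0$.

**Secondly,** consider a path $\gamma$ of length $n$. Attaching a state $z'$ next to an end state $z$, on either side, changes $\kappa$ by
$$\tfrac12\big(Qh(z')-Qh(z)-(Qh-h)(z')\big)=\tfrac12\big(h(z')-Qh(z)\big).\tag{6}$$
Put $\xi:=\kappa(\gamma^+)-\kappa(\gamma)$ and fix a value $a$ in the support. Jensen's inequality gives
$$q(\gamma^+)(a)=\frac{q(\gamma)(a)\,e^{\xi_a}}{\sum_bq(\gamma)(b)\,e^{\xi_b}}\le q(\gamma)(a)\exp\Big(\xi_a-\sum_bq(\gamma)(b)\,\xi_b\Big).$$
Let $H:=h_a-\sum_bq(\gamma)(b)h_b$, which is a fixed function of the state since $\gamma$ is fixed. By (5), $H$ changes by at most $2\delta$ in one step.

Condition on the chosen side, and let $X_0,\dots,X_n$ be the walk from that end. By (6), the exponent above equals
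$$\sum_{j=1}^n\tfrac12\big(H(X_j)-QH(X_{j-1})\big).$$
Given the past, each term is centered and lies in an interval of length $2\delta$. Applying Hoeffding's lemma $n$ times gives
$$\mathbb E\,q(\gamma^+)\le e^{n\delta^2/2}\,q(\gamma).$$
For $n=2^l$, this factor is $s_l/s_{l+1}$. Hence $v_k(\gamma)\ge0$. The entries of $u_k(z)$ and of $v_k(\gamma)$ sum to one by definition.

**Finally,** the weights in (2) sum to one because $s_l\to0$. The $k$-th marginal of $J_z$ telescopes:
$$z_k-s_0\,q(\Gamma_0)+\sum_{l\ge0}\big(s_l\,\mathbb E\,q(\Gamma_l)-s_{l+1}\,\mathbb E\,q(\Gamma_{l+1})\big)=z_k.\qquad∎$$

**Proof of Lemma 4.4.** Write $\mathsf C=\mathsf C(g)$, and define
$$\varphi_y(z,z'):=\operatorname{sign}\big(F_y(z)-F_y(z')\big),\qquad\psi_y(z):=\sum_{z'}Q(z,z')\varphi_y(z,z'),$$
with $\operatorname{sign}0=0$. Both functions take values in $[-1,1]$. Since $\mu$ is symmetric and $\varphi_y$ is antisymmetric,
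$$\mathbb E_\mu\,d_{\rm TV}(F(z),F(z'))=\tfrac12\,\mathbb E_\mu\sum_y\varphi_y(z,z')\big(F_y(z)-F_y(z')\big)=\mathbb E\,\psi_Y(Z),\tag{7}$$
where $Z\sim\bar\mu$ and $Y\sim F(Z)$. We bound the last expectation separately for each component of the mixture (2). The first component contributes at most $1-s_0\le\delta$.

**Firstly,** we show that the position is hidden. Fix a level $l$, put $n=2^l$, and write $\Gamma_l=(Z^1,\dots,Z^n)$. By reversibility, extending a stationary path on either side gives a stationary path. Thus $\Gamma_l$ has the stationary law conditionally on any outcome of the $l$ coins.

The position of $Z$ is one plus the sum of $2^i$ over those doublings $i\in\{0,\dots,l-1\}$ that went left. It is therefore uniform on $\{1,\dots,n\}$ and independent of $\Gamma_l$. In this component, $Y$ is drawn from a distribution $\nu_{\Gamma_l}$ that depends only on the path. Writing $\mathbb E_l$ for expectation in this component, we get
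$$\mathbb E_l\,\psi_Y(Z)=\frac1n\,\mathbb E\sum_y\nu_{\Gamma_l}(y)\sum_{j=1}^n\psi_y(Z^j).\tag{8}$$

**Secondly,** we bound (8). Extend the path by fresh steps $Z^0$ and $Z^{n+1}$, and set
$$D_y^\pm:=\sum_{j=1}^n\big(\psi_y(Z^j)-\varphi_y(Z^j,Z^{j\pm1})\big),\qquad D_y:=\tfrac12(D^+_y+D^-_y).$$
Antisymmetry cancels every $\varphi_y$ term in $D_y$ except those on the two outer edges. Hence $\sum_j\psi_y(Z^j)\le D_y+1$.

The terms of $D^+_y$ are martingale differences in forward time. By reversibility, those of $D^-_y$ are martingale differences in backward time. Each lies conditionally in an interval of length 2. Convexity and Hoeffding's lemma give $\mathbb Ee^{\lambda D_y}\le e^{n\lambda^2/2}$ for all $\lambda>0$.

Let $\nu$ attain the capacity. Since $\nu_{\Gamma_l}$ is a mixture of the distributions $g(\cdot\mid a)$, convexity gives $\mathrm{KL}(\nu_{\Gamma_l}\|\nu)\le\mathsf C$. The Gibbs inequality and Jensen's inequality yield
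$$\lambda\,\mathbb E\sum_y\nu_{\Gamma_l}(y)D_y\le\mathsf C+\ln\sum_y\nu(y)\,\mathbb Ee^{\lambda D_y}\le\mathsf C+\frac{n\lambda^2}2.$$
Dividing by $\lambda$ and optimizing bounds the expectation by $\sqrt{2n\mathsf C}$. Thus (8) is at most $\sqrt{2\mathsf C}\,n^{-1/2}+n^{-1}$, and we use $n^{-1}\le n^{-3/4}$.

**Finally,** we sum over levels. For a standard exponential variable $E$,
$$s_l-s_{l+1}\le\mathbb P\big((2^l-1)\delta^2/2\le E<(2^{l+1}-1)\delta^2/2\big).$$
These events are disjoint, and $2^{-l}\le\delta^2/E$ on the $l$-th one. For $0<c<1$, it follows that
$$\sum_l(s_l-s_{l+1})\,2^{-lc}\le\delta^{2c}\int_0^\infty x^{-c}e^{-x}\,dx.$$
The integral equals $\sqrt\pi$ for $c=1/2$ and is less than 4 for $c=3/4$. So (7) is at most $\delta+\sqrt{2\pi\mathsf C}\,\delta+4\delta^{3/2}$. ∎

### A.4 The optimal rate

**Proof of Theorem 4.5.** Let $\mathcal K(p)$ be the set of consistent predictions at $p$. It is a linear image of the polytope of distributions with marginals $p$, so it is nonempty, compact and convex. A consistent rule is exactly a choice of $F(p)\in\mathcal K(p)$ for each $p$.

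**Firstly,** fix a finite set $S$ of reports and $\delta>0$. Let $F$ range over $\prod_{z\in S}\mathcal K(z)$, and let $\mu$ range over distributions on the pairs in $S^2$ with $\rho\le\delta$. The function $\mathbb E_\mu\,d_{\rm TV}(F(z),F(z'))$ is continuous, convex in $F$ and linear in $\mu$. Symmetrizing $\mu$ does not change it.

By Lemmas 4.3 and 4.4, for every $\mu$ some $F$ makes this function at most $(L+4\sqrt\delta)\delta$. The values of $F$ outside the support of $\bar\mu$ are chosen arbitrarily. By the minimax theorem, a single $F$ satisfies this bound on every pair in $S^2$ with $\rho\le\delta$.

**Secondly,** fix a finite set $S_0$ of reports. For $p,p'\in S_0$ with $0<\rho(p,p')<\infty$, consider the reports $z(t)$, $t\in[0,1]$, given by $z_k(t)\propto p_k^{1-t}(p'_k)^t$ on the common support. They satisfy $\rho(z(t),z(t'))=|t-t'|\,\rho(p,p')$. So $p$ and $p'$ are joined by $\lceil\rho(p,p')/\delta\rceil$ steps of size at most $\delta$.

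Apply the first step to $S_0$ together with all these intermediate reports. The triangle inequality gives a consistent choice on $S_0$ with
$$d_{\rm TV}(F(p),F(p'))\le(L+4\sqrt\delta)(\rho(p,p')+\delta).$$
Let $\delta\to0$ along a convergent subsequence in the compact set $\prod_{p\in S_0}\mathcal K(p)$. The limit satisfies $d_{\rm TV}(F(p),F(p'))\le L\rho(p,p')$ on $S_0$.

**Finally,** the product $\prod_p\mathcal K(p)$ over all reports is compact by Tychonoff's theorem. Each constraint $d_{\rm TV}(F(p),F(p'))\le L\rho(p,p')$ defines a closed subset. By the second step, any finitely many of these subsets intersect. Hence they all intersect. ∎

**Proof of Corollary 4.6.** For the lower bound, take binary attributes and the circuit that outputs the first $n$ of them. Fix the distributions of the other attributes and apply Theorem 3.2 with $d=1$ and $\beta=0.8$. Note that $0.64/110>1/200$.

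For the upper bound, use Lemma 2.3 if $n=K$. Otherwise $\ln M\le(n+1)\ln2\le2n\ln2$, and Theorem 4.5 gives $(1+\sqrt{4\pi n\ln2})\,\epsilon\le4\epsilon\sqrt n$. ∎

**Proof of Proposition 4.7.** The consistent probabilities of class 1 form the interval $[1-U_0,U_1]$. In particular, $U_0+U_1\ge1$. Hence $F_y\le U_y$ for both classes, so $F_1$ lies in this interval.

If $p,p'$ are $\epsilon$-adjacent, then $p'=e^{-\epsilon}p+(1-e^{-\epsilon})p''$ for some report $p''$. Mixing an optimal joint distribution for $p$ with any joint distribution for $p''$ shows that $U_y(p')\ge e^{-\epsilon}U_y(p)$. The same holds with $p$ and $p'$ exchanged.

If some $U_y$ vanishes, it vanishes at both reports, and the predictions agree. Otherwise, the log-odds $\ln(U_1/U_0)$ change by at most $2\epsilon$. The logistic function increases by at most $\tanh(\epsilon/2)$ over an interval of that length, which proves $\Delta_F(\epsilon)\le\tau$.

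For optimality, let the circuit copy one binary attribute. Consistency forces $F(p)=p_1$. The vectors $(\frac{1+\tau}2,\frac{1-\tau}2)$ and $(\frac{1-\tau}2,\frac{1+\tau}2)$ are $\epsilon$-adjacent and at distance $\tau$. ∎

### A.5 Benign task performance and corrupted attributes

**Proof of Proposition 4.8.** Draw $A\sim J_p$, and let $N$ count the attributes $k\notin I$ with $A_k\ne a_k^*$. If $N\le r-|I|$, then $A$ is within distance $r$ of $a^*$, so $g(\cdot\mid A)=g(\cdot\mid a^*)$. Hence
$$d_{\rm TV}\big(F(p),g(\cdot\mid a^*)\big)\le\mathbb P(N\ge r-|I|+1).$$
The marginal constraints give $\mathbb EN=\sum_{k\notin I}(1-p_k(a^*_k))$, and Markov's inequality completes the proof. ∎
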